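\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SAT}{\textsf{SAT}}
\newcommand{\QBF}{\textsf{QBF}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\hyp}{\mathcal{H}}

\title{Short hardness proofs for bounded degree QBF\\ and positional games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 2024, Oijid proved that \QBF\ is \PSPACE-complete when every clause has exactly three variables and every variable lies in exactly three clauses. By a separate and longer argument, he also proved that Maker-Breaker games are \PSPACE-complete on hypergraphs of rank $12$ and maximum degree $5$. We give simpler proofs of both theorems. The first is obtained from a single equivalence between formulas. The second is deduced from the first by a direct reduction with three kinds of hyperedges, and no earlier hardness result on positional games is used. This reduction lowers the rank from $12$ to $5$, still with maximum degree $5$, and it applies without change to Maker-Maker games.
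\end{abstract}

\section{Introduction}

Hardness reductions are easier to design when each variable of the input formula has few occurrences. For \SAT, Tovey~\cite{Tovey} showed that three occurrences per variable suffice for \NP-completeness if clauses of size two and three are allowed. He also showed that a formula with three occurrences per variable is always satisfiable if every clause has exactly three distinct variables. Similar restrictions have been studied in the polynomial hierarchy~\cite{HRT,DDLS}.

In \PSPACE, the corresponding problem is \QBF. An instance is a formula $\psi=Q_1x_1\dots Q_nx_n\,\varphi$, where $Q_i\in\{\exists,\forall\}$ and $\varphi$ is a conjunction of clauses. It can be read as a game in which $x_1,\dots,x_n$ receive values in this order, the existential variables from Satisfier and the universal ones from Falsifier. If $\psi$ is true, Satisfier has a strategy that makes $\varphi$ true, and otherwise Falsifier has one that makes it false. The only result we use without proof is the theorem of Stockmeyer and Meyer~\cite{SM}: \QBF\ is \PSPACE-complete when every clause consists of three literals, not necessarily distinct. We call this problem $3$-\QBF.

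The \emph{degree} of a variable is the number of clauses in which it appears. A formula is \emph{$3$-regular} if all its variables have degree $3$, and \emph{$3$-uniform} if each clause consists of three literals on distinct variables. The main theorem of Oijid~\cite{Oijid} is that \QBF, unlike \SAT, stays hard when both conditions hold.

His motivation came from positional games, in which two players alternately claim free vertices of a hypergraph. A player \emph{fills} a hyperedge by claiming all its vertices. In the Maker-Breaker convention, Maker moves first and wins if she fills a hyperedge, and Breaker wins otherwise. The \emph{rank} of a hypergraph is the largest size of a hyperedge, and the \emph{degree} of a vertex is the number of hyperedges containing it. Schaefer~\cite{Schaefer} proved that Maker-Breaker games are \PSPACE-complete for rank $11$. Byskov~\cite{Byskov} gave a simpler proof of \PSPACE-completeness and extended it to Maker-Maker games, and Rahman and Watson~\cite{RW} reached rank $6$. Starting from the latter result, Oijid~\cite{Oijid} obtained maximum degree $5$ and rank $12$. He replaces each vertex by two binary trees of gadgets, and each hyperedge by $64$ hyperedges.

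More recently, Koepke~\cite{Koepke} and Galliot~\cite{Galliot} reached ranks $5$ and $4$ respectively, with constructions that also have bounded degree. Both reduce from a restricted form of Generalized Geography, and treat six or seven types of nodes with gadgets whose pairings are checked case by case. We borrow their general plan: Maker keeps the initiative through threats, and Breaker punishes her first departure from the intended play with a pairing. We do not recover Galliot's bound on the rank.

In Section~\ref{sec:qbf}, we prove Oijid's theorem on \QBF. We keep the two ideas of his proof, namely Tovey's cycles of implications and their padding by universal variables. What we change is that a padding variable belongs to a clause rather than to a cycle. There is then no need to pad the input clauses or to make the degrees divisible by three. The original prefix is also left intact, so that a propositional equivalence replaces the transfer of strategies. The larger simplification is in Section~\ref{sec:games}, where the reduction is different from those above. We show that the hardness of Maker-Breaker and Maker-Maker games of rank at most $5$ and maximum degree at most $5$ follows directly from the theorem on \QBF. The order of play is enforced by a single path, and one pairing lemma handles every departure from it.

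\section{Complexity of bounded degree \QBF}\label{sec:qbf}

\begin{theorem}[Oijid~\cite{Oijid}]\label{thm:qbf}
Deciding whether a $3$-regular $3$-uniform quantified formula is true is \PSPACE-complete.
\end{theorem}

\begin{proof}
The problem is a restriction of \QBF, so it lies in \PSPACE. Let $Q_1x_1\dots Q_nx_n\,\varphi$ be an instance of $3$-\QBF\ without unused variables. Write every clause twice, so that each variable has at least two occurrences.

Give each occurrence its own variable, keeping its sign: the first occurrence of $x_i$ keeps the name $x_i$, and the others receive new names, which form a set $Z$. Call the resulting formula $\varphi^*$. Let $\sigma$ be a permutation of its variables whose cycles are the sets of copies of $x_1,\dots,x_n$. It has no fixed point. For each clause $C$ of $\varphi^*$, with variables $a,b,c$, take a new variable $y_C$ and replace $C$ by
\[
C\wedge(\neg a\vee\sigma(a)\vee y_C)\wedge(\neg b\vee\sigma(b)\vee y_C)\wedge(\neg c\vee\sigma(c)\vee y_C).
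\]
Call the result $\varphi'$, and let $Y$ be the set of the variables $y_C$. Every clause of $\varphi'$ has three distinct variables. Each $y_C$ lies in three clauses. So does each variable $a$ of $\varphi^*$: its own clause, the new clause containing $\neg a$, and the new clause containing $a$.

The variables of $Y$ occur only positively, so $\forall Y\,\varphi'$ is equivalent to $\varphi^*$ together with all the implications $a\to\sigma(a)$. These implications say exactly that all copies of each $x_i$ are equal to $x_i$. Hence
\[
\exists Z\,\forall Y\,\varphi'\;\equiv\;\varphi ,
\]
and $Q_1x_1\dots Q_nx_n\,\exists Z\,\forall Y\,\varphi'$ is the required instance.
\end{proof}

\section{Complexity of bounded degree positional games}\label{sec:games}

Oijid derives his results on Avoider-Enforcer and Client-Waiter games from the statement of Theorem~\ref{thm:qbf}, and we do not repeat them. For the two conventions below, his reductions do not start from that theorem, whereas ours does. Both problems are in \PSPACE, since a play has at most as many moves as there are vertices and the game tree can be searched depth first.

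\subsection{Maker-Breaker games}

\begin{theorem}\label{thm:mb}
Deciding whether Maker wins a Maker-Breaker game is \PSPACE-complete, even on hypergraphs of rank at most $5$ and maximum degree at most $5$.
\end{theorem}

\paragraph{Construction.}
Let $\psi=Q_1x_1\dots Q_nx_n\,(C_{n+1}\wedge\dots\wedge C_k)$ be a $3$-regular $3$-uniform formula. For $1\le i\le n$, let $C_i$ be the tautology $x_i\vee\neg x_i$, and put $N=3k+1$. The vertices of the hypergraph $\hyp$ are the $2n$ literals, the \emph{path vertices} $s_1,\dots,s_N$, and the vertices $r_1,\dots,r_{N-1}$. We use $r_N$ as a second name for $s_N$. For $1\le t\le N$, let
\[
E_t=\{s_{t-2},s_{t-1},s_t,r_t\},
\]
where $s_{-1}$ and $s_0$ are omitted. Each hyperedge has a \emph{level} between $1$ and $N$.
\begin{enumerate}
\item If $t$ is not a multiple of $3$, then $E_t$ is a hyperedge of level $t$.
\item For $1\le j\le k$ and each literal $\ell$ of $C_j$, the set $E_{3j}\cup\{\ell\}$ is a hyperedge of level $3j$.
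\item For $1\le i\le n$, the following set is a hyperedge of level $3i$, called existential or universal according to $Q_i$:
\[
F_i=\begin{cases}
\{s_{3i-2},s_{3i-1},x_i,\neg x_i\}&\text{if }Q_i=\exists,\\
\{s_{3i-2},s_{3i-1},s_{3i},x_i,\neg x_i\}&\text{if }Q_i=\forall.
\end{cases}
\]
\end{enumerate}

The construction takes polynomial time, and $\hyp$ has rank at most $5$. A level has at most three hyperedges if it is a multiple of $3$, and one otherwise. As $s_t$ and $r_t$ occur only in the levels $t$, $t+1$ and $t+2$, they have degree at most $5$. A literal of $x_i$ lies in $F_i$, in one hyperedge for $C_i$, and in at most three hyperedges for the clauses of $\psi$. Thus the maximum degree is at most $5$.

The intended play is that Maker claims $s_1,s_2,\dots$ in order, with a threat at each move, and wins on reaching $s_N$. To get past level $3j$, she needs a literal of $C_j$. The next lemma prevents her from skipping ahead.

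\begin{lemma}\label{lem:pairs}
For every vertex $v$ of $\hyp$, there are disjoint pairs of vertices, none containing $v$, such that each set $E_t$ with $t\ge3$ and each universal $F_i$ contains one of the pairs.
\end{lemma}

\begin{proof}
If $v\notin\{s_1,\dots,s_{N-1}\}$, take $\{s_{N-1},s_{N-2}\},\{s_{N-3},s_{N-4}\},\dots$ as far as possible. Any three consecutive path vertices include one of these pairs.

If $v=s_p$ with $p<N$, take
\begin{itemize}
\item the pairs $\{x_i,\neg x_i\}$, for the hyperedges $F_i$;
\item the pairs $\{s_{t-2},r_t\}$ with $3\le t\le p+1$, for the sets $E_t$ in this range;
\item the pairs $\{s_{p+1},s_{p+2}\},\{s_{p+3},s_{p+4}\},\dots$ as far as possible, for the sets $E_t$ with $t\ge p+2$.
\end{itemize}
These pairs are disjoint: the second list uses $r_N=s_N$ only if $p=N-1$, and the third list is then empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mb}]
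By Theorem~\ref{thm:qbf}, it suffices to show that Maker wins on $\hyp$ if and only if $\psi$ is true.

\medskip
\emph{Suppose that $\psi$ is false.}
Breaker maintains a family of disjoint pairs of free vertices, initially the pairs $\{x_i,\neg x_i\}$ with $Q_i=\exists$. When Maker claims a paired vertex, he claims its partner. A pair is discarded once he owns one of its vertices. Call a hyperedge \emph{blocked} if it contains a vertex of Breaker or a pair. After each of his moves, a blocked hyperedge is still blocked, so he only has to block them all.

Call \emph{round $t$} the $t$-th move of Maker on an unpaired vertex, together with its answer. Breaker keeps the following invariant before round $t$. It holds for $t=1$.
\begin{quote}
$(I_t)$\quad All existential $F_i$ and all hyperedges of level less than $t$ are blocked. The vertices $s_u,r_u$ with $u\ge t$, and the literals of the universal $x_i$ with $3i\ge t$, are free and unpaired.
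\end{quote}

Assume first that in round $t$ Maker claims a vertex $v\ne s_t$. Then Breaker \emph{cuts at $t$}, as follows. He claims $s_t$, after which all hyperedges of level at most $t+2$ are blocked. He then adds to his family those pairs of Lemma~\ref{lem:pairs} for $v$ that lie in a set $E_u$ with $u\ge t+3$ or in a universal $F_i$ with $3i\ge t+3$. By $(I_t)$, their vertices are free and unpaired. Now every hyperedge is blocked, and he wins.

Assume now that Maker claims $s_t$, with $t<N$. Breaker applies the first suitable rule.
\begin{enumerate}
\item[(a)] If $t=3i$ with $i\le n$ and both literals of $x_i$ are free, he claims one of them and pairs the other with $r_t$. This blocks level $t$ and gives $(I_{t+1})$.
\item[(b)] If $t=3j$ and he owns every literal of $C_j$, then level $t$ is already blocked and $(I_{t+1})$ holds. He cuts at $t+1$, with $v=s_t$, and wins.
\item[(c)] Otherwise he claims $r_t$. This blocks level $t$, since a universal $F_i$ always falls under (a), and gives $(I_{t+1})$.
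\end{enumerate}

After round $3i$, for $i\le n$, Breaker owns exactly one literal of $x_i$, obtained either by (a) or from the initial pair. Declare this literal false. If $x_i$ is universal, he chooses it himself in (a), when the values of $x_1,\dots,x_{i-1}$ are already fixed, and he does so according to Falsifier's winning strategy. The resulting valuation falsifies some clause $C_j$, that is, Breaker owns all its literals. Hence he cuts no later than in round $3j<N$, and wins.

\medskip
\emph{Suppose that $\psi$ is true.}
Maker plays in steps $t=1,\dots,N$, and regards the literals she owns as true. She claims $s_t$ during step $t$. At the start of that step, the vertices $s_u,r_u$ with $u\ge t$ and the literals of the $x_i$ with $3i\ge t$ are free. Each answer of Breaker below is \emph{forced}: after any other answer, Maker fills a hyperedge within her next two moves.
\begin{itemize}
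\item If $t<N$ is not a multiple of $3$, she claims $s_t$, and $E_t$ forces the answer $r_t$.
\item If $t=3i$ with $i\le n$ and $Q_i=\exists$, she claims the literal $\ell$ of $x_i$ given by Satisfier's winning strategy, and $F_i$ forces the answer $\neg\ell$. She then claims $s_t$, and $E_t\cup\{\ell\}$ forces $r_t$.
\item If $t=3i$ with $i\le n$ and $Q_i=\forall$, she claims $s_t$. Now any two of $x_i,\neg x_i,r_t$ would complete a hyperedge for her, so Breaker is forced to claim one of the three. She claims a remaining literal of $x_i$, which forces him to take the third vertex. She treats the value obtained for $x_i$ as Falsifier's move.
\item If $t=3j$ with $j>n$, she owns a literal $\ell$ of $C_j$, because she has followed Satisfier's winning strategy. She claims $s_t$, and $E_t\cup\{\ell\}$ forces $r_t$.
\end{itemize}
In step $N$, she claims $s_N$ and fills $E_N=\{s_{N-2},s_{N-1},s_N\}$.
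\end{proof}

\subsection{Maker-Maker games}

In the Maker-Maker convention, Alice moves first and Bob second. The first player to fill a hyperedge wins, and the game is drawn if nobody does. Oijid~\cite{Oijid} obtained rank $13$ and maximum degree $5$ by a further reduction from Maker-Breaker games. Here no further reduction is needed. Galliot~\cite{Galliot} likewise uses one hypergraph for both conventions.

\begin{theorem}
Deciding whether Alice wins a Maker-Maker game is \PSPACE-complete, even on hypergraphs of rank at most $5$ and maximum degree at most $5$.
\end{theorem}

\begin{proof}
We use the same hypergraph $\hyp$. If $\psi$ is false, Bob follows Breaker's strategy, and Alice never fills a hyperedge.

If $\psi$ is true, Alice follows Maker's strategy, and we check that Bob cannot fill a hyperedge before she does. Her first move is $s_1$, which lies in the hyperedges of levels $1$ and $2$. As long as Bob gives forced answers, he owns no path vertex, and he enters an existential $F_i$ only after Alice has done so. Every hyperedge not yet mentioned has three path vertices. Therefore each hyperedge in which Alice has no vertex has at least three free vertices. If Bob ever fails to give a forced answer, he makes at most two moves, including that one, before Alice fills a hyperedge. Hence Alice wins.
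\end{proof}

\end{document}
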